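# Error Propagation for Approximate Policy Iteration by One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the $L_p$ error propagation theorem of Farahmand, Munos and Szepesvári for Approximate Policy Iteration. The proof telescopes over policies that first act optimally and then switch to an iterate of the algorithm. The Bellman residual bound and the approximation error bound turn out to be the same inequality, and their concentrability coefficients can be read off from it. The remainder term also becomes smaller. We treat the companion theorem for Approximate Value Iteration as well. Two coefficients of the published statements need correction, as we show by counterexamples.

## 1 Introduction

Approximate Policy Iteration (API) and Approximate Value Iteration (AVI) replace the steps of dynamic programming by inexact ones when a problem is too large to solve exactly. API computes an estimate $Q_k$ of the action-value function of its current policy $\pi_k$, and takes $\pi_{k+1}$ greedy with respect to (w.r.t.) $Q_k$. AVI computes an estimate $V_{k+1}$ of the Bellman update of $V_k$. Each iteration commits an error $\varepsilon_k$, and one wants to know what these errors cost the final policy $\pi_K$.

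Bertsekas and Tsitsiklis [2] answer this question in the supremum norm. Munos [3, 4] and Antos et al. [5] answer it in weighted $L_p$ norms. The main theorem of Farahmand, Munos and Szepesvári [1, Theorem 3] refines the API bounds in three ways. It weights the errors geometrically, it measures distribution shift by $L_2$ norms of densities, and each density involves at most two policies besides the optimal one. Its proof starts from the following result, written in the notation of Sections 2 and 3.

**Proposition 1** (One-step recursion – [3, Lemma 4], as used in [1]). *The iterates of API satisfy*
$$Q^*-Q^{\pi_{k+1}}\le\gamma P_*(Q^*-Q^{\pi_k})+\gamma E_k\varepsilon_k .$$
*Here $E_k=P_{k+1}(I-\gamma P_{k+1})^{-1}-P_*(I-\gamma P_k)^{-1}$ if $\varepsilon_k$ is the Bellman residual, and $E_k=P_{k+1}(I-\gamma P_{k+1})^{-1}(I-\gamma P_k)-P_*$ if it is the approximation error.*

Each of these two recursions has to be proved, unrolled, expanded into a series and converted to a norm bound. We quote Proposition 1 only for comparison, since our proof uses no recursion for the loss. The contributions are as follows.

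1. We prove both parts of the API theorem by one argument (Section 3). With densities taken on state-action pairs, part (a) has exactly the published coefficient. Part (b) restores an exponent that was dropped in [1].
2. The second half of that argument also gives a corrected AVI theorem (Section 4).
3. We show that the uncorrected statements are false, and that the printed part (b) does hold with an extra factor $2^{1/p}$ (Section 5).

Two familiar ideas underlie the proof. One is to change a policy into another one time step at a time, as in a standard proof of the performance difference lemma of Kakade and Langford [6]; see Foster and Rakhlin [7]. The other is that an inexact value function is exact for a perturbed reward, as used by Zanette et al. [8] and Xie et al. [9].

## 2 Background

We consider a Markov Decision Process with a measurable state space $\mathcal X$, a finite action set $\mathcal A$, a transition kernel $P$, a mean reward $r$ with $|r|\le R_{\max}$, and a discount factor $0<\gamma<1$. (For $\gamma=0$ the losses below vanish.) A policy is a measurable map $\pi:\mathcal X\to\mathcal A$. All value functions and their estimates are bounded and measurable.

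A policy $\pi$ defines a Markov kernel and a Bellman operator on $\mathcal X\times\mathcal A$:
$$(P^\pi Q)(x,a)=\int Q(y,\pi(y))\,P(dy|x,a),\qquad T^\pi Q=r+\gamma P^\pi Q .$$
Its action-value function is $Q^\pi=\sum_{t\ge0}\gamma^t(P^\pi)^tr$, so that $(I-\gamma P^\pi)Q^\pi=r$. All series of kernels below converge geometrically in the supremum operator norm. The policy $\pi$ is *greedy* w.r.t. $Q$ if $\pi(x)$ maximizes $Q(x,\cdot)$ for every $x$. In that case
$$(P^\pi-P^\sigma)Q\ge0\quad\text{for every policy }\sigma. \tag{1}$$

For functions of the state alone, we use the same symbols for $(P^\pi V)(x)=\int V(y)P(dy|x,\pi(x))$ and $T^\pi V=r(\cdot,\pi(\cdot))+\gamma P^\pi V$. The value function $V^\pi$ is the fixed point of $T^\pi$. We put $T^*V=\max_\pi T^\pi V$, and call $\pi$ greedy w.r.t. $V$ if $T^\pi V=T^*V$.

The only result we take from dynamic programming is the existence of an optimal policy $\pi^*$ (see, e.g., [10]). Its value functions satisfy $Q^*\ge Q^\pi$ and $V^*\ge V^\pi$ for all $\pi$, and $V^*=T^*V^*$. We abbreviate $P_*=P^{\pi^*}$ and $P_k=P^{\pi_k}$.

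The loss is measured under a probability measure $\rho$ and the errors under a probability measure $\nu$, with $\|f\|_{p,\nu}^p=\nu|f|^p=\int|f|^pd\nu$. For AVI these are measures on $\mathcal X$. For API they are arbitrary probability measures on $\mathcal X\times\mathcal A$. The norms of [1] are the special case of a state distribution times the uniform distribution on $\mathcal A$.

## 3 Approximate Policy Iteration

Let $\pi_0$ be any policy, let $Q_0,\dots,Q_{K-1}$ be any bounded measurable functions, and let $\pi_{k+1}$ be greedy w.r.t. $Q_k$. The Bellman residual and the approximation error are
$$\varepsilon_k^{\rm BR}=Q_k-T^{\pi_k}Q_k,\qquad \varepsilon_k^{\rm AE}=Q_k-Q^{\pi_k}.$$
These definitions give
$$(I-\gamma P_k)Q_k=r+\varepsilon_k^{\rm BR},\qquad (I-\gamma P_k)\varepsilon_k^{\rm AE}=\varepsilon_k^{\rm BR}. \tag{2}$$

**Definition 2** (Concentrability coefficients, after [1]). *For a probability measure $\mu$, let $c(\mu)=\|d\mu/d\nu\|_{2,\nu}$ if $\mu\ll\nu$, and $c(\mu)=\infty$ otherwise. Put*
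$$
\begin{aligned}
c_{{\rm PI}_1}(n,m;\pi)&=c\big(\rho P_*^n(P^\pi)^m\big),\\
c_{{\rm PI}_2}(n,m;\pi,\sigma)&=c\big(\rho P_*^n(P^\pi)^mP^\sigma\big),\\
c_{{\rm PI}_3}(n)&=c(\rho P_*^n).
\end{aligned}
$$

A bound containing an infinite coefficient is understood to be infinite. For $0\le k<K$ and $\theta\in[0,1]$ (the parameter called $r$ in [1]), let
$$\alpha_k=\frac{(1-\gamma)\gamma^{K-k-1}}{1-\gamma^{K+1}},\qquad \mathcal E(\theta)=\sum_{k=0}^{K-1}\alpha_k^{2\theta}\|\varepsilon_k\|_{2p,\nu}^{2p}.$$
Given quantities $S_k$ that depend on policies $\pi'_0,\dots,\pi'_K$, let
$$C(\theta)=\Big(\frac{1-\gamma}2\Big)^2\sup_{\pi'_0,\dots,\pi'_K}\ \sum_{k=0}^{K-1}\alpha_k^{2(1-\theta)}S_k^2. \tag{3}$$
From now on, $n$ stands for $K-k-1$.

**Theorem 3** (Error Propagation for API). *For every real $p\ge1$ and every integer $K\ge1$,*
$$\|Q^*-Q^{\pi_K}\|_{p,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\inf_{\theta\in[0,1]}\big(C(\theta)\,\mathcal E(\theta)\big)^{\frac1{2p}}+\frac{2\gamma^{K+1}}{1-\gamma}R_{\max}$$
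*in each of the following cases.*

*(a) $\varepsilon_k=\varepsilon_k^{\rm BR}$ for all $k$, and*
$$S_k=\sum_{m\ge0}\gamma^m\Big(c_{{\rm PI}_1}(n,m+1;\pi'_{k+1})+c_{{\rm PI}_1}(n+1,m;\pi'_k)\Big).$$

*(b) $\varepsilon_k=\varepsilon_k^{\rm AE}$ for all $k$, and*
$$S_k=\sum_{m\ge0}\gamma^mc_{{\rm PI}_1}(n,m+1;\pi'_{k+1})+\sum_{m\ge1}\gamma^mc_{{\rm PI}_2}(n,m;\pi'_{k+1},\pi'_k)+c_{{\rm PI}_3}(n+1).$$

The remainder term in [1] is the larger quantity $2\gamma^{K/p}R_{\max}/(1-\gamma)^2$. In part (b), [1] prints $c_{{\rm PI}_3}(1)$ in place of $c_{{\rm PI}_3}(n+1)$; see Section 5.3.

*Proof.* **Step 1: telescoping.** For $0\le k\le K$, consider the hybrid policy that, after the initial state-action pair, takes $K-k$ actions from $\pi^*$ and all later ones from $\pi_k$. Its expected return for a reward function $f$ is $G_kf$, where
$$G_k=\sum_{0\le t<K-k}\gamma^tP_*^t+\gamma^{K-k}P_*^{K-k}\sum_{m\ge0}\gamma^mP_k^m .$$
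We have $G_Kr=Q^{\pi_K}$. The series for $G_0r$ and $Q^*$ agree through time $K$, so $Q^*-G_0r\le\delta:=2\gamma^{K+1}R_{\max}/(1-\gamma)$.

Hybrids $k$ and $k+1$ agree through time $n$. Their difference is therefore
$$\Delta_k:=G_{k+1}-G_k=\gamma^{K-k}P_*^n\sum_{m\ge0}\gamma^m\big(P_{k+1}^{m+1}-P_*P_k^m\big). \tag{4}$$
Multiplying on the right by $I-\gamma P_k$ collapses the series in $P_k$:
$$\Delta_k(I-\gamma P_k)=\gamma^{K-k}P_*^n\Big[(P_{k+1}-P_*)+\sum_{m\ge1}\gamma^mP_{k+1}^m(P_{k+1}-P_k)\Big]. \tag{5}$$
Apply (5) to $Q_k$. Every term on the right is nonnegative by (1), so (2) gives $\Delta_k(r+\varepsilon_k^{\rm BR})\ge0$. Summing over $k$,
$$0\le Q^*-Q^{\pi_K}\le\delta-\sum_{k<K}\Delta_kr\le\delta+\sum_{k<K}\Delta_k\varepsilon_k^{\rm BR}=\delta+\sum_{k<K}\Delta_k(I-\gamma P_k)\varepsilon_k^{\rm AE}. \tag{6}$$

**Step 2: taking norms.** Substitute (4) into (6) for part (a), or (5) for part (b). In both cases the loss $L=Q^*-Q^{\pi_K}$ satisfies
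$$0\le L\le\delta+\sum_{k<K}\gamma^{K-k}\sum_{m\ge0}\gamma^m(U_{k,m}-W_{k,m})\varepsilon_k \tag{7}$$
with Markov kernels $U_{k,m}$ and $W_{k,m}$. Explicitly, $U_{k,m}=P_*^nP_{k+1}^{m+1}$. In (a), $W_{k,m}=P_*^{n+1}P_k^m$. In (b), $W_{k,0}=P_*^{n+1}$ and $W_{k,m}=P_*^nP_{k+1}^mP_k$ for $m\ge1$. Thus $S_k$, evaluated at $\pi'_j=\pi_j$, equals $\sum_m\gamma^m\big(c(\rho U_{k,m})+c(\rho W_{k,m})\big)$. We may assume that this is finite.

The kernel $M_k=\frac{1-\gamma}2\sum_m\gamma^m(U_{k,m}+W_{k,m})$ is Markov, and the triangle inequality in $L_2(\nu)$ gives $c(\rho M_k)\le\frac{1-\gamma}2S_k$. Since $(1-\gamma)\gamma^{K-k-1}\le\alpha_k$, inequality (7) implies
$$\|L\|_{p,\rho}\le\delta+\frac{2\gamma}{(1-\gamma)^2}\|h\|_{p,\rho},\qquad h=\sum_{k<K}\alpha_kM_k|\varepsilon_k|.$$
Because $\sum_{k<K}\alpha_k\le1$, Jensen's inequality applies to $h^p$. Following it by the Cauchy–Schwarz inequality, in $L_2(\nu)$ and then in $k$, we get
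$$\|h\|_{p,\rho}^p\le\sum_{k<K}\alpha_k\,\rho M_k|\varepsilon_k|^p\le\sum_{k<K}\alpha_k^{1-\theta}c(\rho M_k)\cdot\alpha_k^\theta\|\varepsilon_k\|_{2p,\nu}^p\le\big(C(\theta)\,\mathcal E(\theta)\big)^{1/2} \tag{8}$$
for every $\theta\in[0,1]$. $\square$

## 4 Approximate Value Iteration

Let $V_0,\dots,V_K$ be bounded measurable functions with $|V_0|\le R_{\max}/(1-\gamma)$, and put $\varepsilon_k=T^*V_k-V_{k+1}$ for $k<K$. In this section $\pi_k$ is greedy w.r.t. $V_k$, which is the indexing used in the proof of [1, Theorem 4]. That theorem is false as printed (Section 5.4), but the following version holds. The pointwise inequality in its proof is due to Munos [4], and we derive it for completeness.

**Theorem 4** (Error Propagation for AVI). *For every real $p\ge1$ and every integer $K\ge1$,*
$$\|V^*-V^{\pi_K}\|_{p,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\inf_{\theta\in[0,1]}\big(C(\theta)\,\mathcal E(\theta)\big)^{\frac1{2p}}+\frac{4\gamma^{K+1}}{(1-\gamma)^2}R_{\max},$$
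*where $C(\theta)$ is given by (3) with*
$$S_k=\sum_{m\ge0}\gamma^m\Big(c\big(\rho(P^{\pi'_K})^mP_*^{K-k}\big)+c\big(\rho(P^{\pi'_K})^m\,P^{\pi'_K}\cdots P^{\pi'_{k+1}}\big)\Big).$$

*Proof.* Set $V_{K+1}=T^*V_K$ and $\varepsilon_K=0$. Let $u_k=V^*-V_k$ and $g_k=V^*-T^{\pi_k}V^*\ge0$. Since $T^*V_k=T^{\pi_k}V_k\ge T^{\pi^*}V_k$,
$$g_k+\gamma P_ku_k+\varepsilon_k=u_{k+1}\le\gamma P_*u_k+\varepsilon_k\qquad(0\le k\le K).$$
Unrolling the equality and discarding $g_0,\dots,g_{K-1}$ bounds $u_{K+1}$ from below. Unrolling the inequality bounds it from above. Comparing the two bounds and using $|u_0|\le2R_{\max}/(1-\gamma)$ gives
$$g_K\le\sum_{k<K}\gamma^{K-k}\big(P_*^{K-k}-P_K\cdots P_{k+1}\big)\varepsilon_k+\frac{4\gamma^{K+1}}{1-\gamma}R_{\max}.$$
The loss $L=V^*-V^{\pi_K}\ge0$ satisfies $L=g_K+\gamma P_KL$, so $L=\sum_m\gamma^mP_K^mg_K$. Hence (7) holds with
$$U_{k,m}=P_K^mP_*^{K-k},\qquad W_{k,m}=P_K^m\,P_K\cdots P_{k+1},\qquad \delta=\frac{4\gamma^{K+1}}{(1-\gamma)^2}R_{\max}.$$
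The passage from (7) to (8) applies unchanged. $\square$

## 5 Discussion

We first compare the proof of Theorem 3 with earlier ones, and then justify each departure from the statements printed in [1]. The examples have finite state spaces. To meet the requirement in [1] that $\nu$ have a Lebesgue density, replace each state by a unit interval on which $\rho$, $\nu$ and all transitions are uniform.

### 5.1 One telescoping sum instead of two recursions

The classical analysis of API [2, 3] has three stages. It shows that $\pi_{k+1}$ is not much worse than $\pi_k$, inserts this estimate into a recursion for the loss, and unrolls the recursion. The first two stages are the content of Proposition 1.

Step 1 replaces all three stages by the inequality $\Delta_k(r+\varepsilon_k^{\rm BR})\ge0$. This inequality has a direct meaning. For the reward $r+\varepsilon_k^{\rm BR}$, the function $Q_k$ is the exact value of $\pi_k$, so iteration $k$ is an exact improvement step. Following $\pi_{k+1}$ forever is then at least as good as taking one action from $\pi^*$ and following $\pi_k$ afterwards.

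The resulting bound (6) is, apart from its remainder, the pointwise bound of [1]. The simplification is that it needs no preliminary lemma, no induction and no operator inverse, and that part (b) needs no second derivation. Step 2 uses the same tools as [1], and Scherrer et al. [11, Lemma 3] also isolate such a step. We split off the constant $\delta$ before taking $p$-th powers, which shortens the calculation and gives the smaller remainder.

The other short or unified analyses that we know of prove different statements.

- Scherrer et al. [11] cover API and AVI together through three coupled recursions. Their coefficients maximize over arbitrary sequences of policies, and so lose the structure of Theorem 3.
- Scherrer [12] gives a brief argument for API that again unrolls a recursion for the loss. It is stated for $p=1$, for errors in the greedy step, and for suprema of densities.
- Xie and Jiang [13] use telescoping to bound the loss of a greedy policy by the optimality residual of a single function. That residual is neither of the two evaluation errors of API.

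**Remark 1.** The middle expression in (8) needs only $c(\rho M_k)$, the coefficient of a discounted mixture. It is never larger than the corresponding average of per-step coefficients. Such mixtures appear already in [3], and [13] discusses their advantage.

### 5.2 State-action versus state distributions

The definition of the coefficients in [1] speaks of distributions on $\mathcal X$, whereas the kernels in its API proof act on $\mathcal X\times\mathcal A$. Only the second reading can be correct.

To see this, take one state and $N\ge2$ actions, with reward $0$ for action 1 and $-1$ for the others. Let $\pi_0=\pi^*$, let $Q_k=Q^*$ for $k<K-1$, and let $Q_{K-1}=Q^*+2\cdot\mathbf 1_{\{a=2\}}$. Then $\pi_K$ plays action 2, and the loss is $\gamma/(1-\gamma)$.

Under either definition of the error, the only nonzero one is $2\cdot\mathbf 1_{\{a=2\}}$. Its $L_2$ norm under uniform actions is $2/\sqrt N$, while all densities on $\mathcal X$ equal 1. With state densities, the bound for $p=1$ would therefore tend to zero as $N\to\infty$ and then $K\to\infty$.

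### 5.3 The coefficient $c_{{\rm PI}_3}$

In the proof of part (b) in [1], the factor $P_*^n$ is omitted from one term of an expansion. This produces $c_{{\rm PI}_3}(1)$ instead of $c_{{\rm PI}_3}(n+1)$. Write $\tilde S_k$ and $\tilde C$ for the printed quantities.

**The printed bound holds up to a factor $2^{1/p}$.** We have $S_k\le\tilde S_k+c_{{\rm PI}_3}(n+1)$. Moreover, $c_{{\rm PI}_3}(n+1)=c_{{\rm PI}_1}(n,1;\pi^*)$ is one of the terms of $\tilde S_k$ when every $\pi'_j$ equals $\pi^*$. The triangle inequality in (3) gives $C^{1/2}\le2\tilde C^{1/2}$, and Theorem 3 then gives the printed bound with its main term multiplied by $2^{1/p}$.

**Without an extra factor it is false.** Take states $0,1,2,3$, where 3 is absorbing with reward 0, and two actions $\mathsf a,\mathsf b$. The table lists the next state and the reward.

| State | Action $\mathsf a$ | Action $\mathsf b$ |
|---|---|---|
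| 0 | to 1, reward $0$ | to 1, reward $0$ |
| 1 | to 2, reward $0$ | to 3, reward $-\gamma$ |
| 2 | to 3, reward $1$ | to 3, reward $-1$ |

Let $\rho$ be concentrated on state 0. Let $\nu$ give mass $\eta\le1/4$ to state 2 and $(1-\eta)/3$ to each other state. Both are uniform over actions. Break ties in favor of $\mathsf b$, and let $K\ge2$.

Start from $\pi_0=\pi^*$ and evaluate every policy exactly, except that $Q_{K-2}(2,\cdot)=0$. The only nonzero error has $\|\varepsilon^{\rm AE}_{K-2}\|_{2,\nu}=\sqrt\eta$. The policy $\pi_{K-1}$ plays $\mathsf b$ at state 2. Hence $Q_{K-1}(1,\cdot)=-\gamma$, and $\pi_K$ plays $\mathsf b$ at state 1. It follows that
$$\|Q^*-Q^{\pi_K}\|_{1,\rho}=2\gamma^2 .$$

State 2 can be visited only at time 2. A coefficient containing exactly two kernels is at most $\sqrt{2/\eta}$, and every other coefficient is at most $\sqrt8$. The terms with two kernels have total weight $2\gamma$ in $\tilde S_{K-1}$, weight 1 in $\tilde S_{K-2}$, and weight 0 in every other $\tilde S_k$. So for $p=\theta=1$, the main term of the printed bound satisfies
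$$\limsup_{\eta\to0}\frac{2\gamma}{(1-\gamma)^2}\big(\tilde C(1)\,\mathcal E(1)\big)^{1/2}\le\frac{\gamma^2\sqrt{2+8\gamma^2}}{1-\gamma^{K+1}} .$$
The printed remainder vanishes as $K\to\infty$. For any $\gamma<1/2$, the printed bound is thus smaller than the loss when $K$ is large and $\eta$ is small.

### 5.4 One policy versus a sequence of policies in AVI

In place of our $S_k$, Theorem 4 of [1] has
$$\sum_{m\ge0}\gamma^m\Big(c\big(\rho(P^{\pi'})^mP_*^{K-k}\big)+c\big(\rho(P^{\pi'})^{m+1}P_*^{K-k-1}\big)\Big),$$
with a supremum over a single policy $\pi'$. Its proof substitutes an upper bound on $V^*-V_K$ into $(P_*-P_K)(V^*-V_K)$, although the negative term requires a lower bound. The statement itself fails, as the next example shows.

Keep the four states, with 3 absorbing, and the state marginals of $\rho$ and $\nu$ from Section 5.3. At a state $i\le2$, one may *exit* to state 3 with reward 0, or *continue* to $i+1$ with reward $-\gamma^{2-i}$. Then $V^*=0$ and $\pi^*$ exits. Take $R_{\max}=3$, $K\ge3$, and
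$$V_0=\dots=V_{K-2}=0,\qquad V_{K-1}=3\cdot\mathbf 1_{\{2\}},\qquad V_K=T^*V_{K-1}=2\gamma\,\mathbf 1_{\{1\}} .$$
The only nonzero error has $\|\varepsilon_{K-2}\|_{2,\nu}=3\sqrt\eta$. The policy greedy w.r.t. $V_K$ continues at state 0 and exits at state 1, so its loss is $\gamma^2$.

Every distribution whose last kernel is $P_*$ is concentrated on state 3. The only printed term that can put mass on state 2 is therefore the second one with $k=K-1$ and $m=1$. It contributes at most $\gamma/\sqrt\eta$, and all other coefficients are at most 2. For $p=\theta=1$, the main term has upper limit at most $3\gamma^3/(1-\gamma^{K+1})$ as $\eta\to0$, and the remainder again vanishes as $K\to\infty$.

The printed bound thus fails for $\gamma<1/3$. Letting $\gamma\to0$ shows that no absolute constant factor repairs it. If $\pi_K$ is instead taken greedy w.r.t. $V_{K-1}$, as in the text preceding that theorem, commit the error one iteration earlier. The loss is unchanged, and the main term shrinks by a further factor $\gamma$.

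**Remark 2.** As we recall it, Farahmand's thesis [14] already uses state-action distributions and allows a sequence of policies in the AVI coefficient. We have not checked this against its text, and we claim no priority for those two amendments.

## 6 Conclusion

The API theorem of [1] follows from comparing $K+1$ hybrid policies. Greediness orders consecutive hybrids under the reward perturbed by the Bellman residual, and these comparisons telescope. The argument also explains the form of the coefficients: those of part (a) belong to the distributions visited by two consecutive hybrids after they separate, and multiplication by $I-\gamma P_k$ turns them into those of part (b).
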